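# Finite-sample inference in factor-augmented regressions with rotation uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many degrees of freedom it costs to estimate the direction of a principal component factor when testing its regression coefficient. With Gaussian errors and spherical idiosyncratic noise, the cost is one. The likelihood ratio statistic is stochastically bounded by $\chi^2_2$ for all sample sizes, numbers of factors, factor strengths and eigengaps, and no smaller number of degrees of freedom suffices. The bound yields a closed-form test, which deflates the $t$-ratio by a rotation-uncertainty (RU) measure evaluated at shrunken sample eigengaps. Without the shrinkage, the nominal 5% test can reject a true null more than half of the time. A pretest on the sample eigengaps restores the critical value 1.96, keeps the size below 5.0004%, and gives the local power of the infeasible test with observed factors. For heteroskedastic, dependent or non-Gaussian errors, a version with fractional degrees of freedom is asymptotically valid without eigenvalue separation.

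**Keywords.** Factor-augmented regression, Weak factors, Rotation uncertainty, Eigengap, Finite-sample inference

## 1 Introduction

Users of factor-augmented regressions often want to know whether one particular factor has predictive content. The model is $y_{t+h}=\gamma^{0\prime}f_t^0+\beta'w_t+\epsilon_{t+h}$ with predictors $x_{t,i}=b_i^{0\prime}f_t^0+e_{t,i}$, for $t\le T$ and $i\le N$. The $r$ latent factors are the ordered principal components (PCs) of the signal, and the hypothesis is $H_0:\gamma_j^0=0$.

### 1.1 Fixed targets, eigengaps, and rotation uncertainty

Bai and Ng (2006, 2023) and Gonçalves and Perron (2014) study coefficients defined through a data-dependent rotation. Jiang, Uematsu and Yamagata (2023, 2025) introduce the fixed target $\gamma^0$. Jiang and Yamagata (2026), hereafter JY, prove bootstrap validity for it when the signal eigenvalues are separated and grow as $N^{\alpha_k}$ with $\alpha_r>1/2$.

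JY also propose the diagnostic $\widehat{\mathrm{RU}}_j$, the bootstrap standard deviation of the error caused by rotating the PC directions, divided by the usual standard error. They attach no critical value to it and defer the analysis of shrinking eigengaps to separate work.

Their diagnostic suggests a non-asymptotic question. The total error in the $t$-ratio should have variance near $1+\mathrm{RU}_j^2$. Is there a single critical value for $t_j/(1+\mathrm{RU}_j^2)^{1/2}$ that is valid in every sample? This is not obvious, since the null involves an unknown direction in $\mathbb R^T$ that need not be consistently estimable.

### 1.2 Finite-sample validity and a size-controlled pretest

The first contribution is a positive answer in the Gaussian model. If RU is evaluated at suitably shrunken eigengaps, the deflated ratio exceeds $c$ in absolute value with null probability at most $e^{-c^2/2}$. The 5% critical value is therefore 2.45. The number of factors may be unknown, any of them may be undetectable, and any number of eigenvalues may be tied. Neither the shrinkage nor the second degree of freedom can be dropped.

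The second contribution is a pretest with a finite-sample guarantee. When the standardized sample eigengaps exceed ten, 1.96 may be used. The resulting test has oracle local power for a separated factor with any $\alpha_j>0$, provided $N^{1-\alpha_j}/T\to0$.

The third contribution is a bound for an arbitrary error covariance matrix. It gives an asymptotically valid test with observed regressors and non-Gaussian errors, again with no eigengap condition.

### 1.3 Related results and methods

The closest inferential result is that of Agterberg (2026), on linear forms of an eigenvector in an $n\times n$ Gaussian model. His variance has the same form as the unshrunken RU below. His intervals are two-sided, but they are asymptotic and require a known rank, signals well above $\sqrt n$, and gaps well above $r^{3/2}\log n$ in noise units. Paindaveine, Remy and Verdebout (2020) allow vanishing gaps when the null specifies the entire eigenvector. Liao, Tong, Wang and Xiu (2026) allow an overstated number of factors for inference on a treatment coefficient.

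Likelihood ratio statistics can exceed their usual chi-squared laws at singular points (Drton, 2009). The bound here is in the spirit of the subvector bound of Guggenberger, Kleibergen, Mavroeidis and Chen (2012).

The proofs borrow four ideas. Distances from Brownian motion to a submanifold are controlled through the Laplacian, as in Thompson (2016). Reflection symmetry forces mean curvature to vanish, as in Choe and Hoppe (2018); see also Kozhasov (2021). A trace bound is taken from Helstrom (1976), and the closed form is inspired by Eising's (1984) distance to uncontrollability. The new difficulties are that fixing the label $j$ gives the null set a boundary at eigenvalue ties, and that the noise need not respect the reflection.

Sections 2 and 3 give the model and the test. Section 4 contains the finite-sample theory, Section 5 treats general errors, and Section 6 concludes. All proofs are in the Appendix.

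**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $P_U^\perp$ projects onto the orthogonal complement of the columns of $U$. The variable $\chi^2_\nu(x)$ has noncentrality $x$, and $\chi^2_\nu[\eta]$ is the $\eta$-quantile of $\chi^2_\nu$, where $\nu>0$ is real. $\Phi$ is the standard normal distribution function.

## 2 Factor-augmented regression

In matrix form,
$$X=F^0B^{0\prime}+E,\qquad y=F^0\gamma^0+W\beta+\epsilon,$$
where $T^{-1}F^{0\prime}F^0=I_r$ and $B^{0\prime}B^0=\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r>0)$. We treat $(F^0,B^0,\gamma^0)$ as nonrandom and set $\lambda_k=0$ for $k>r$. Under ties, the results hold for every choice of $F^0$ satisfying the normalization. Write
$$U=F^0/\sqrt T,\qquad V=B^0\Lambda^{-1/2},\qquad S=(T\Lambda)^{1/2},$$
so that $F^0B^{0\prime}=USV'$.

Sections 3 and 4 omit $W$. A nonrandom $W$ can be projected out of both equations, as in Jiang, Uematsu and Yamagata (2025). The results then concern the factors of the projected panel, which are the original ones if $W'F^0=0$. Section 5 keeps the original target with a general $W$.

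For $b\ge0$, let $\Theta_b$ be the set of pairs $(M,m)\in\mathbb R^{T\times N}\times\mathbb R^T$ such that $|u'm|\le b$ for some unit eigenvector $u$ belonging to the $j$-th largest eigenvalue of $MM'$. This set is closed and places no restriction on the rank of $M$. It contains $(F^0B^{0\prime},F^0\gamma^0)$ whenever $\sqrt T|\gamma_j^0|\le b$.

If $(\operatorname{vec}E,\epsilon)\sim N(0,\mathcal V)$ with $\mathcal V$ known, the likelihood ratio statistic for $\Theta_b$ against an unrestricted mean is
$$\mathrm{LR}_j(b)=\min_{(M,m)\in\Theta_b}\big\|\mathcal V^{-1/2}\big(\operatorname{vec}(X-M),\,y-m\big)\big\|^2. \tag{1}$$

## 3 New test procedure

Fix noise scales $\sigma_e,\sigma_\epsilon$ and a critical value $c>0$.

1. Compute all eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_T$ of $T^{-1}XX'$, with orthonormal eigenvectors $\hat u_k$.

2. Form the $t$-ratios and the standardized eigengaps
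$$t_k=\frac{\hat u_k'y}{\sigma_\epsilon},\qquad g_k=\frac{\sqrt T\,|\hat\lambda_j-\hat\lambda_k|}{\sigma_e(\hat\lambda_j+\hat\lambda_k)^{1/2}},\qquad \underline g=\min_{k\ne j}g_k.$$

3. If $\underline g\le2c$, do not reject. Otherwise shrink the gaps and compute
$$\tilde g_k(c)=\frac{g_k+(g_k^2-4c^2)^{1/2}}2,\qquad \mathrm{RU}_j^2(c)=\sum_{k\ne j}\frac{t_k^2}{\tilde g_k^2(c)}.$$

4. Reject $H_0$ on the event
$$\mathcal R(c)=\big\{\underline g>2c,\ \ t_j^2>c^2\big(1+\mathrm{RU}_j^2(c)\big)\big\}.$$

**Remark 1 (Relation to JY's diagnostic).** Under a bootstrap perturbation with i.i.d. entries of variance $\sigma_e^2$, the linearized rotation of $\hat u_j$ towards $\hat u_k$ has variance $g_k^{-2}$. The terms $k\le r$ of $\mathrm{RU}_j^2(0)$ are thus the delta-method version of $\widehat{\mathrm{RU}}_j^2$. Take JY's equal-rate designs with $N=T=100$, and insert the population eigenvalues, coefficients and coefficient variance. The formula gives 0.49, 1.05 and 2.73, against their simulated medians of 0.50, 1.07 and 2.58. The proofs do not use this approximation.

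## 4 Finite-sample validity and power

### 4.1 Assumptions

**Assumption 1 (Gaussian errors).** The entries of $E$ are i.i.d. $N(0,\sigma_e^2)$. The vector $\epsilon\sim N(0,\Sigma_\epsilon)$ is independent of $E$, with $0\prec\Sigma_\epsilon\preceq\sigma_\epsilon^2I_T$. Also $j\le r$ and $j<\min(N,T)$.

**Assumption 2 (Spherical regression errors).** Assumption 1 holds with $\Sigma_\epsilon=\sigma_\epsilon^2I_T$.

Neither assumption restricts the strength or separation of the factors. Assumption 1 permits heteroskedastic and serially correlated regression errors.

### 4.2 Likelihood ratio bound and validity of the test

The main result allows any nonsingular covariance matrix.

**Theorem 1 (Likelihood ratio bound).** *Let $N,T\ge2$, and let either $j<\min(N,T)$ or $j\le N=T$. Suppose $(X,y)$ is Gaussian with mean in $\Theta_b$ and covariance $\mathcal V$. Suppose $\mathcal V_0\preceq\mathcal V\preceq\kappa\mathcal V_0$ for some positive definite $\mathcal V_0=\operatorname{diag}(\sigma^2I_{NT},\Sigma)$. Then, for all $c>0$,*
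$$\mathbb P\{\mathrm{LR}_j(b)>c^2\}\le\mathbb P(\chi^2_\nu>c^2),\qquad \nu=2+(N+T-3)\frac{(\sqrt\kappa-1)^2}{\kappa+1}.$$

Under Assumption 1 we can take $\kappa=1$ whatever $\Sigma_\epsilon$ is. Then $\nu=2$, and the likelihood ratio $\exp\{-\mathrm{LR}_j(b)/2\}$ is itself a valid $p$-value. The next theorem removes the need to compute it.

**Theorem 2 (Validity of the RU-adjusted $t$-ratio).** *Under Assumption 1 and $H_0$,*
$$\mathbb P\{\mathcal R(c)\}\le e^{-c^2/2}\qquad\text{for all }c>0.$$
*More generally, for any $\gamma^0$, with probability at least $1-e^{-c^2/2}$ either $\underline g\le2c$ or*
$$\frac{\sqrt T|\gamma_j^0|}{\sigma_\epsilon}\ge\frac{|t_j|-c\{1+\mathrm{RU}_j^2(c)\}^{1/2}}{\{1+c^2/\min_{k\ne j}\tilde g_k^2(c)\}^{1/2}}. \tag{2}$$

**Proposition 1 (Sharpness).** *Under Assumption 2, fix $N,T$ and take $r=2$, $j=1$, $\lambda_1=\lambda_2\to\infty$ and $\gamma^0=(0,\gamma)'$ with $\gamma\to\infty$. Then*
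$$\mathbb P\{\mathcal R(c)\}\to\tfrac12\mathbb P(\chi_1^2>c^2)+\tfrac12e^{-c^2/2},$$
$$\mathbb P\{t_1^2>c^2(1+\mathrm{RU}_1^2(0))\}\to2e^{c^2/8}\Phi(-c/2).$$

By continuity, these limits are also approached with $\lambda_1>\lambda_2$. For $\nu<2$ we have $\mathbb P(\chi_\nu^2>c^2)=o(e^{-c^2/2})$, so two degrees of freedom are necessary in Theorems 1 and 2. The second limit equals 0.529 at $c=1.96$, which shows why the gaps must be shrunk.

### 4.3 A pretest and oracle power

For a level $q$, put $c_1=\Phi^{-1}(1-q/2)$ and $c_2=(-2\log q)^{1/2}$. Given $K>0$, the *two-step test* rejects on $\mathcal R(c_1)$ if $\underline g>2K$, and on $\mathcal R(c_2)$ otherwise.

**Theorem 3 (Size-controlled pretest).** *Under Assumption 2 and $H_0$, the two-step test rejects with probability at most $q+e^{-K^2/2}$.*

With $q=0.05$ and $K=5$, the rule is to use 1.96 if $\underline g>10$ and 2.45 otherwise. Its size is below 0.050004. For comparison, in JY's closest design the population value of $\underline g$ is 2.5, 4.6 and 8.5 at their three sample sizes. Their fixed-target bootstrap rejects in 21.5%, 9.4% and 5.7% of replications there.

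Unknown scales can be replaced by upper confidence limits. For any fixed $\bar r<T$, which need not bound $r$, define
$$\bar\sigma_e^2=\frac{\|X\|_F^2}{\chi^2_{NT}[\eta]},\qquad \bar\sigma_\epsilon^2=\frac{\sum_{k>\bar r}(\hat u_k'y)^2}{\chi^2_{T-\bar r}[\eta]}. \tag{3}$$

**Corollary 1 (Unknown scales).** *Under Assumption 2, Theorems 2 and 3 hold with the scales (3), after adding $2\eta$ to each error probability.*

**Theorem 4 (Oracle power).** *Let Assumption 2 hold with fixed scales as $N,T\to\infty$. Suppose $\|\gamma^0\|=O(1)$, $\sqrt T|\gamma_j^0|/\sigma_\epsilon\to\mu_0\in[0,\infty]$, and*
$$\delta_j^2/(1+N/T)\to\infty,\qquad \delta_j:=\min_{k\ne j}\big|\sqrt{\lambda_j}-\sqrt{\lambda_k}\big|.$$
*Then the rejection probability of the two-step test tends to $\Phi(\mu_0-c_1)+\Phi(-\mu_0-c_1)$. The same holds with the scales (3) and $\eta=1/T$ if also $r\le\bar r$, $\lambda_1=O(N)$ and $\lambda_r/(1+N/T)\to\infty$.*

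This limit is the power of the $t$-test with $F^0$ observed. Taking $\mu_0=0$ shows that, with known scales, the supremum of the null rejection probability over all models lies in $[q,\,q+e^{-K^2/2}]$.

## 5 General errors and observed regressors

For nonspherical errors, we apply Theorem 1 to an $r\times r$ reduction of the data. Let $r\ge2$ and the number of columns of $W$ be fixed and known. Let $\hat U\hat S\hat V'$ be the rank-$r$ truncated singular value decomposition of $X$, with residual $\hat E$. Let $\hat\gamma$ be the factor coefficients in the regression of $y$ on $\hat Z=(\sqrt T\hat U,W)$.

Write $O_1$ and $O_2$ for the orthogonal polar factors of $U'\hat U$ and $V'\hat V$, and put $\mathcal O=\operatorname{diag}(O_2\otimes O_1,O_1)$. With $Z=(F^0,W)$, let $\xi$ be the first $r$ entries of $\sqrt T(Z'Z)^{-1}Z'\epsilon$. Finally, put $a=(N+T)^{1/2}$ and $s=(T\lambda_r)^{1/2}$.

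**Assumption 3 (General errors).**

(i) $\|\gamma^0\|=O(1)$, $\|E\|=O_p(a)$ and $a^3/s^2\to0$.

(ii) $T^{-1}Z'Z$ has a positive definite probability limit. The norms of $\epsilon$, $Z'\epsilon$ and $(W,\epsilon)'EV$ are $O_p(\sqrt T)$.

(iii) $(\operatorname{vec}(U'EV),\xi)\to_dN(0,\mathcal V)$ with $\mathcal V\succ0$.

(iv) There is an estimator $\hat{\mathcal V}$ with $\mathcal O\hat{\mathcal V}\mathcal O'\to_p\mathcal V$. There are estimators $\hat\Psi_1,\hat\Psi_2$ of norm $O_p(a^2)$ with $U'(EE'-\hat\Psi_1)U=o_p(s)$ and $V'(E'E-\hat\Psi_2)V=o_p(s)$.

For $N\asymp T$, part (i) is JY's condition $\alpha_r>1/2$. For other shapes it can be stronger than theirs, and it forces $\sqrt T/\lambda_r\to0$. No separation of the eigenvalues is assumed.

Define the bias-corrected matrix
$$\hat C=\hat S-\tfrac12\hat S^{-1}\hat V'\hat\Psi_2\hat V-\tfrac12\hat U'\hat\Psi_1\hat U\hat S^{-1}.$$
Let $\widehat{\mathrm{LR}}_j$ be (1) with $b=0$, dimensions $r\times r$, data $(\hat C,\sqrt T\hat\gamma)$ and covariance $\hat{\mathcal V}$.

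Partition $\hat{\mathcal V}$ conformably, and put $\hat{\mathcal V}_0=\operatorname{diag}(r^{-2}\operatorname{tr}(\hat{\mathcal V}_{11})I_{r^2},\hat{\mathcal V}_{22})$. Let $\hat\kappa$ be the condition number of $\hat{\mathcal V}_0^{-1/2}\hat{\mathcal V}\hat{\mathcal V}_0^{-1/2}$, and set
$$\hat\nu=2+(2r-3)\frac{(\sqrt{\hat\kappa}-1)^2}{\hat\kappa+1}.$$

**Theorem 5 (Validity without eigenvalue separation).** *Suppose Assumption 3 holds.*

*(i) Under $H_0$, $\limsup\mathbb P(\widehat{\mathrm{LR}}_j>\chi^2_{\hat\nu}[1-q])\le q$.*

*(ii) If $\delta_j\to\infty$ and $\sqrt T\gamma_j^0=O(1)$, then $\widehat{\mathrm{LR}}_j=(\sqrt T\gamma_j^0+\xi_j)^2/[\mathcal V_{22}]_{jj}+o_p(1)$.*

*(iii) Let $\omega_T\to\infty$. Part (i) still holds if $\hat\nu$ is replaced by 1 whenever the $j$-th singular value of $\hat C$ is more than $\omega_T\sqrt T$ away from all the others.*

The correction is small: $r=5$ and $\hat\kappa=2$ give $\hat\nu=2.40$. The minimization in $\widehat{\mathrm{LR}}_j$ is nonconvex. Lemma A.3 supplies a conservative closed-form version, using any scales with $\hat{\mathcal V}\preceq\operatorname{diag}(\sigma_e^2I,\sigma_\epsilon^2I)$.

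**Proposition 2 (Primitive conditions).** *Let $N=O(T)$, $\sqrt T/\lambda_r\to0$ and $\|\gamma^0\|=O(1)$. Let the rows of $Z$ and $B^0$ be nonrandom and bounded. Let all entries of $E$ and $\epsilon$ be independent with mean zero and bounded fourth moments, with $\operatorname{Var}(e_{t,i})=\sigma_i^2$. Suppose $T^{-1}Z'Z$ and the covariance of the vector in Assumption 3(iii) have positive definite limits. Then Assumption 3 holds with*
$$\hat\Psi_1=T^{-1}\|\hat E\|_F^2I_T,\qquad \hat\Psi_2=\operatorname{diag}(\hat E'\hat E),\qquad \hat{\mathcal V}=\operatorname{diag}(T^{-1}\hat V'\hat\Psi_2\hat V\otimes I_r,\ \hat\Sigma_\gamma),$$
*where $\hat\Sigma_\gamma$ is White's covariance estimator for $\sqrt T\hat\gamma$.*

## 6 Conclusion

In the spherical Gaussian model, rotation uncertainty adds one degree of freedom to the test of an individual factor coefficient, whatever the dimension and the signal. Evaluated at shrunken gaps, the RU measure gives a valid test, a lower confidence bound, and a pretest with almost exact size.

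Three matters remain open. The best constant 5% critical value is located only between 2.26 and 2.45, because we have not shown that the mixture in Proposition 1 is least favorable. No upper confidence bound for $|\gamma_j^0|$ is given. For non-Gaussian errors, the guarantee is asymptotic and requires a strength condition.

## Appendix A Proofs and auxiliary results

Sections A.1–A.3 prove the results of the main text. The three lemmas they use are in Section A.4, and Lemma A.1 is the central step.

Let $\mathcal T$ be the closed set of pairs $(M,m)$ for which the $j$-th eigenvalue of $MM'$ is multiple. An eigenspace of dimension at least two contains a unit vector orthogonal to $m$, so $\mathcal T\subset\Theta_b$.

Give the space of pairs the inner product defined by $\mathcal V^{-1}$. Let $D$ and $G$ be the squared distances to $\Theta_b$ and $\mathcal T$. Realize $(X,y)$ as $\theta_1$, where $\theta_t$ is a standard Brownian motion in this space started at the true mean. Then $\mathrm{LR}_j(b)=D(\theta_1)$ and $D(\theta_0)=0$. Put
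$$\pi_{\nu,c}(t,x)=\mathbb P\{t\chi^2_\nu(x/t)>c^2\}.$$

### A.1 Proofs of the finite-sample bounds

**Proof of Theorem 1.** By Lemma A.1, Lemma A.2 applies to $D$ on the whole space. It gives $\mathbb P\{D(\theta_1)>c^2\}\le\pi_{\nu,c}(1,0)$. ∎

**Proof of Theorem 2.** Take $b=\sqrt T|\gamma_j^0|$. By Theorem 1, $\mathrm{LR}_j(b)\le c^2$ with probability at least $1-e^{-c^2/2}$. Since $\Sigma_\epsilon\preceq\sigma_\epsilon^2I$, condition (A.2) of Lemma A.3 then holds, and (2) follows. For $b=0$, (2) excludes $\mathcal R(c)$. ∎

**Proof of Theorem 3.** We first show that
$$\pi_{2,c_2}(t,x)\le\pi_{1,c_1}(t,x),\qquad 0<t\le1,\ x\ge0. \tag{A.1}$$
Polar coordinates give $\mathbb P(\chi_1^2>z)=\mathbb E\exp\{-z/(2\cos^2\vartheta)\}$ with $\vartheta$ uniform. By Jensen's inequality, $\pi_{1,c_1}(t,0)\ge q^{1/t}=\pi_{2,c_2}(t,0)$.

Now consider testing $Y\sim N(0,tI_2)$ against the equal mixture of the two laws $N((\pm\sqrt x,0),tI_2)$. The likelihood ratio increases in $|Y_1|$, so $\{|Y_1|>c_1\}$ is most powerful at its size. The region $\{\|Y\|>c_2\}$ has no larger size, and hence no larger power. This is (A.1).

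Take $b=0$, write $D_t=D(\theta_t)$ and $G_t=G(\theta_t)$, and let $\tau$ be the exit time from the open set $\{D<G\}$. By Lemma A.3 and $c_1<c_2$, rejection implies one of the events
$$\{\tau\ge1,\ D_1>c_1^2\},\qquad\{\tau<1,\ D_1>c_2^2\},\qquad\{\tau<1,\ G_1>K^2\}.$$

By the strong Markov property, Lemma A.2 on the whole space, and (A.1), the second event has probability at most $\mathbb E[1_{\tau<1}\pi_{1,c_1}(1-\tau,D_\tau)]$. By Lemma A.1, Lemma A.2 applies on $\{D<G\}$ with $\nu=1$. The first two events therefore have total probability at most $\pi_{1,c_1}(1,0)=q$.

For the third event, apply Lemma A.2 to $G$ from time $\tau$ on. Since $G_\tau=D_\tau$, its probability is at most $\mathbb E[1_{\tau<1}\pi_{2,K}(1-\tau,D_\tau)]$. Lemma A.2 for $D$ on $\{D<G\}$ with $\nu=2$ bounds this by $\pi_{2,K}(1,0)=e^{-K^2/2}$. ∎

**Proof of Corollary 1.** After division by the true variances, the numerators in (3) are noncentral chi-squared variables, the second conditionally on $X$. So both limits exceed the true variances with probability at least $1-2\eta$. Increasing the scales decreases both $\underline g$ and the left side of (A.2). On that event, the inclusions used in the last two proofs remain true. ∎

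### A.2 Proofs of sharpness and power

**Proof of Proposition 1.** Take unit scales and put $s^2=T\lambda_1$. In a basis extending $U$, the matrix $(XX'-s^2I)/s$ has leading block $U'EV+V'E'U+o_p(1)$. Its off-diagonal blocks are $O_p(1)$, and its last block is $-sI+o_p(1)$. Its top two eigenpairs therefore converge to those of $U'EV+V'E'U$. The traceless part of that matrix is
$$\sqrt2\,R\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},$$
where $R^2\sim\chi_2^2$ is independent of $\vartheta$, which is uniform on $(-\pi,\pi]$.

Hence $g_2\to2R$, $|t_1/t_2|\to|\tan(\vartheta/2)|$ and $|t_2|\to\infty$. For $k>2$, $g_k\to\infty$ and $t_k/t_2\to0$. The limit of $\mathcal R(c)$ is thus
$$R>c,\qquad|\tan(\vartheta/2)|>\frac c{R+(R^2-c^2)^{1/2}}=\tan\{\tfrac12\arcsin(c/R)\}.$$
For $|\vartheta|\le\pi/2$ this says $R|\sin\vartheta|>c$, and otherwise it says $R>c$. This gives the first limit.

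The second limit is
$$\mathbb P\{2R|\tan(\vartheta/2)|>c\}=\mathbb E\exp\{-c^2\cot^2(\vartheta/2)/8\}.$$
Since $\cot(\vartheta/2)$ is standard Cauchy, this equals $2e^{c^2/8}\Phi(-c/2)$. ∎

**Proof of Theorem 4.** Here $\|E\|=O_p(\sqrt{N+T})=o_p(\sqrt T\delta_j)$. Weyl's inequality gives $\underline g\ge\sqrt T\delta_j(1-o_p(1))/\sigma_e$. By Wedin's (1972) theorem, the angle between $\hat u_j$ and the $j$-th column $u_j$ of $U$ is $O_p(\|E\|/(\sqrt T\delta_j))$, so $|\hat u_j'u_j|\to_p1$. Also,
$$\mathrm{RU}_j^2(c)\le4\|y\|^2/(\sigma_\epsilon\underline g)^2=O_p(\delta_j^{-2})=o_p(1).$$

Let $m_-=F^0\gamma^0-\sqrt T\gamma_j^0u_j$. Choose $\omega\to\infty$ with $\omega=o(\delta_j)$, and consider the artificial response $\tilde y=\omega m_-+\epsilon$. It satisfies $H_0$, and its $\mathrm{RU}_j^2(c)$ is $O_p(\omega^2/\delta_j^2)=o_p(1)$ for every $c$. Theorem 2 then gives $\hat u_j'\tilde y=O_p(1)$.

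Given $X$, we have $\hat u_j'\epsilon\sim N(0,\sigma_\epsilon^2)$. It follows that $\hat u_j'm_-=O_p(1/\omega)$. Hence $|t_j|\to_d|N(\mu_0,1)|$, and the first claim follows.

Under the additional conditions, $\bar\sigma_e=O_p(1)$. Wedin's theorem gives $\sum_{k>\bar r}(\hat u_k'F^0\gamma^0)^2=o_p(T)$, so $\bar\sigma_\epsilon\to_p\sigma_\epsilon$. The limits of $\underline g$, $\mathrm{RU}_j(c)$ and $|t_j|$ are unchanged. ∎

### A.3 Proofs for general errors

**Proof of Theorem 5.** *Step 1: expansion of $\hat C$.* Since $a/s\to0$, Weyl's inequality gives $\|\hat S^{-1}\|=O_p(1/s)$. It also gives $\|\hat E\|\le\|E\|$. We have
$$P_U^\perp\hat U=P_U^\perp E\hat V\hat S^{-1},\qquad P_V^\perp\hat V=P_V^\perp E'\hat U\hat S^{-1}.$$
Hence $\hat U-UO_1$ and $\hat V-VO_2$ are $O_p(a/s)$. Moreover $U'\hat U=O_1(I-J_1)^{1/2}$ and $V'\hat V=O_2(I-J_2)^{1/2}$, where
$$J_1=\hat S^{-1}\hat V'E'P_U^\perp E\hat V\hat S^{-1},\qquad J_2=\hat S^{-1}\hat U'EP_V^\perp E'\hat U\hat S^{-1}.$$
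Both $J_i$ are $O_p(a^2/s^2)$, while $J_1\hat S$ and $\hat SJ_2$ are $O_p(a^2/s)$. Also $U'\hat EV=U'P_{\hat U}^\perp\hat EP_{\hat V}^\perp V=O_p(a^3/s^2)$.

Expanding the square roots in $S+U'EV=U'\hat U\hat S\hat V'V+U'\hat EV$ gives
$$O_1'(S+U'EV)O_2=\hat S-\tfrac12J_1\hat S-\tfrac12\hat SJ_2+O_p(a^4/s^3+a^3/s^2).$$
By Assumption 3(iii) and (iv),
$$\hat V'E'P_U^\perp E\hat V=O_2'V'E'EVO_2+O_p(1+a^3/s)=\hat V'\hat\Psi_2\hat V+o_p(s).$$
The same argument applies to $J_2$. Thus $\hat C=O_1'(S+U'EV)O_2+o_p(1)$.

*Step 2: expansion of $\hat\gamma$.* Put
$$\Delta=\hat U-UO_1=P_U^\perp EVO_2\hat S^{-1}+O_p(a^2/s^2).$$
Then $\sqrt T\hat U'\Delta=\sqrt T\{I-(I-J_1)^{1/2}\}=o_p(1)$. By Assumption 3(ii),
$$(W,\epsilon)'\Delta=O_p(\sqrt T/s+\sqrt Ta^2/s^2)=o_p(1).$$
Substitute $y=\sqrt T\hat UO_1'\gamma^0+W\beta+\epsilon-\sqrt T\Delta O_1'\gamma^0$ into the normal equations. This gives $\sqrt T\hat\gamma=O_1'(\sqrt T\gamma^0+\xi)+o_p(1)$.

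*Step 3: the three claims.* The set $\Theta_0$ and the condition number are invariant under $\mathcal O$. So $\hat\nu\to_p\nu$, the value computed from $\mathcal V$. With $\theta^T=(S,\sqrt T\gamma^0)$ and $\zeta_T=(U'EV,\xi)$,
$$\widehat{\mathrm{LR}}_j^{1/2}=\{1+o_p(1)\}\,D^{1/2}(\theta^T+\zeta_T)+o_p(1).$$

Under $H_0$, the maps $\zeta\mapsto D^{1/2}(\theta^T+\zeta)$ are 1-Lipschitz and vanish at zero. By Skorokhod's representation, $\zeta_T$ may be replaced by its Gaussian limit with error $o_p(1)$. Theorem 1 in dimension $r\times r$ proves (i).

In (ii), the $j$-th left singular vector of any bounded perturbation of $S$ is, up to sign, within $o(T^{-1/2})$ of the $j$-th coordinate vector. So $|u'm|=|m_j|+o(1)$ uniformly over pairs within a bounded distance of $\theta^T$. There, every point of $\Theta_0$ is within $o(1)$ of the hyperplane $\{m_j=0\}$, and conversely. The squared distance to this hyperplane is $m_j^2/[\mathcal V_{22}]_{jj}$, which proves (ii).

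For (iii), pass to a subsequence on which $\delta_j$ is bounded or diverges. In the first case, since $\lambda_r\to\infty$, Step 1 shows that the replacement occurs with vanishing probability, and (i) applies. In the second case, (ii) gives a $\chi_1^2$ limit. ∎

**Proof of Proposition 2.** For independent centered entries with bounded fourth moments, Latała (2005) gives $\mathbb E\|E\|=O(\sqrt N+\sqrt T)$. This proves part (i). Part (ii) follows from second moments, and part (iii) from Lyapunov's theorem.

For part (iv), let $\Sigma_e=\operatorname{diag}(\sigma_i^2)$. Sums of independent terms give
$$U'EE'U=\operatorname{tr}(\Sigma_e)I_r+O_p(a),\qquad T^{-1}\|E\|_F^2=\operatorname{tr}\Sigma_e+O_p(1).$$
In the same way, $V'E'EV$ and $V'\operatorname{diag}(E'E)V$ both equal $TV'\Sigma_eV+O_p(a)$.

The matrix $\hat E-E$ has rank at most $2r$ and norm at most $2\|E\|$. So $\|\hat E\|_F^2=\|E\|_F^2+O_p(T)$, which settles $\hat\Psi_1$.

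Let $E_i$ and $\hat E_i$ denote columns, and let $v_i'$ be the $i$-th row of $V$. Then $\hat E_i=P_{\hat U}^\perp(E_i+USv_i)$ and $\|P_{\hat U}^\perp US\|\le2\|E\|$. Hence
$$\big|\|\hat E_i\|^2-\|E_i\|^2\big|\le\|\hat U'E_i\|^2+8\|E\|^2\|v_i\|.$$
Fourth moments give $\max_i\|U'E_i\|^2=O_p(\sqrt N)$, and bounded loadings give $\max_i\|v_i\|=O(\sqrt T/s)$. The right side is therefore $O_p(a+a^4/s^2+a^3/s)=o_p(s)$, uniformly in $i$. Together with $\|\hat\Psi_2\|\le\|E\|^2$, this settles $\hat\Psi_2$. Since $s=O(T)$, it also settles the first block of $\hat{\mathcal V}$.

The largest row norm of $EV$ is $O_p(T^{1/4})$. By Step 2 above, which does not use part (iv), the rows of $\sqrt T\Delta$ are uniformly $O_p(T^{3/4}/s)+o_p(1)=o_p(1)$. The regression residuals then differ from the errors by $o_p(1)$ uniformly. The law of large numbers gives consistency of the rotated White estimator. ∎

### A.4 Auxiliary lemmas

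If $D$ is the squared distance to a closed set, then $\|\theta\|^2-D(\theta)$ is a supremum of affine functions and so is convex. Consequently $D$ has a second-order Taylor expansion almost everywhere. Its distributional Hessian is the pointwise Hessian plus a negative semidefinite singular measure (Evans and Gariepy, 2015, Sections 6.3–6.4). Also $\|\nabla D\|^2=4D$ almost everywhere.

**Lemma A.1 (Laplacian bound).** *In the setting of Theorem 1, $\frac12\operatorname{tr}\nabla^2D\le\nu$ and $\frac12\operatorname{tr}\nabla^2G\le\nu$ almost everywhere. If $\mathcal V=\operatorname{diag}(\sigma_e^2I,\sigma_\epsilon^2I)$, then $\frac12\operatorname{tr}\nabla^2D\le1$ almost everywhere on $\{D<G\}$.*

**Proof.** The Hessian vanishes at almost every point of $\{D=0\}$, by the Lebesgue density theorem. So fix $\theta\notin\Theta_b$ at which $D$ has a second-order expansion. Let $\bar\theta=(M,m)$ be a nearest point of $\Theta_b$. Put $\delta=\theta-\bar\theta$ and $H=I-\frac12\nabla^2D(\theta)$.

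*Step 1: flat subspaces.* Call a subspace $L$ *flat* if each $\ell\in L$ is the velocity at $\bar\theta$ of a smooth curve $\bar\theta(t)$ in $\Theta_b$ whose acceleration is orthogonal to $\delta$. Every velocity is orthogonal to $\delta$, because $\bar\theta$ is nearest. For any direction $x$,
$$D(\theta+tx)\le\|\theta+tx-\bar\theta(t)\|^2=D(\theta)+2t\langle\delta,x\rangle+t^2\|x-\ell\|^2+o(t^2).$$
Taking $\ell=\Pi x$, where $\Pi$ is the orthogonal projector onto $L$, gives $H\succeq\Pi$.

Suppose $L_1$ and $L_2$ are flat, with projectors $\Pi_1,\Pi_2$, and that all cosines between them are at most $\rho<1$. Let $P$ project onto the positive eigenspaces of $\Pi_2-\Pi_1$. Then
$$\operatorname{tr}H\ge\operatorname{tr}\{(I-P)\Pi_1\}+\operatorname{tr}(P\Pi_2)=\dim L_1+\operatorname{tr}(\Pi_2-\Pi_1)_+.$$
Choose an orthonormal basis $\ell_i$ of $L_2$ that diagonalizes $\Pi_2\Pi_1\Pi_2$, with eigenvalues $\rho_i^2\le\rho^2$. The spaces $\operatorname{span}(\ell_i,\Pi_1\ell_i)$ are mutually orthogonal and invariant under both projectors. On the $i$-th of them, $\Pi_2-\Pi_1$ has the eigenvalue $(1-\rho_i^2)^{1/2}$. Therefore
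$$\tfrac12\operatorname{tr}\nabla^2D(\theta)\le\operatorname{codim}L_1-(1-\rho^2)^{1/2}\dim L_2.$$

We will find flat subspaces with $\operatorname{codim}L_1=N+T-1$ and $\dim L_2\ge N+T-3$ that are orthogonal for $\mathcal V_0^{-1}$. Wielandt's inequality (Horn and Johnson, 2013, Section 7.4.12) bounds their cosines for $\mathcal V^{-1}$ by $\rho=(\kappa-1)/(\kappa+1)$. Since $(1-\rho^2)^{1/2}=2\sqrt\kappa/(\kappa+1)$, the bound $\nu$ will follow.

*Step 2: a reflection.* In Steps 2–4, norms and orthogonality in $\mathbb R^T$ and $\mathbb R^N$ are Euclidean. Let $s$ now denote the $j$-th singular value of $M$. Let $u,v$ be unit vectors with $Mv=su$ and $M'u=sv$.

Call a matrix *even* or *odd* according as the map $\Delta\mapsto(I-2uu')\Delta(I-2vv')$ fixes it or changes its sign. The odd matrices are $xv'+uz'$ with $x\perp u$ and $z\perp v$. They form a space of dimension $N+T-2$ that is Frobenius-orthogonal to the even matrices. The matrix $M$ is even, and $(u,\pm v)$ is a singular pair of every even matrix.

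For $x\perp u$ and $z\perp v$, put
$$M_{x,z}(t)=e^{t(xu'-ux')}\,M\,e^{-t(zv'-vz')}.$$
This curve preserves the singular values, and the reflection sends $M_{x,z}(t)$ to $M_{x,z}(-t)$. Its acceleration at zero is therefore even. Its velocity is the odd matrix
$$(sx-Mz)v'+u(sz-M'x)',$$
which vanishes exactly when $Mz=sx$ and $M'x=sz$.

*Step 3: the case $\bar\theta\notin\mathcal T$.* Let $L_1=\{(\Delta,\dot m):\Delta\text{ even},\ u'\dot m=0\}$, which has codimension $N+T-1$. Along these directions, $u$ remains the $j$-th eigenvector for small $t$ and $u'm$ is constant. So $L_1$ is flat and orthogonal to $\delta$.

The $j$-th left singular vector of $M_{x,z}(t)$ is $u(t)=\cos(t\|x\|)u+\sin(t\|x\|)x/\|x\|$. Put
$$m(t)=m-\tan(t\|x\|)\frac{x'm}{\|x\|}\,u,$$
with $u(t)=u$ and $m(t)=m$ if $x=0$. Then $u(t)'m(t)=\cos(t\|x\|)\,u'm$, so $(M_{x,z}(t),m(t))\in\Theta_b$. The acceleration has an even matrix part and a zero vector part, so it lies in $L_1$. The velocities thus form a flat subspace $L_2^+$, with vector parts $-(x'm)u$.

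Since $s^2$ is a simple eigenvalue, the equations $Mz=sx$ and $M'x=sz$ force $x=0$ and $z=0$. This includes the case $s=0$, which can occur only if $j=N=T$. Hence $\dim L_2^+=N+T-2$.

Let $L_2$ be the part of $L_2^+$ with $x'm=0$. Its dimension is at least $N+T-3$. Its elements have an odd matrix part and a zero vector part, so it is orthogonal to $L_1$ for $\mathcal V_0^{-1}$, as required.

On $\{D<G\}$, only this case occurs. If $\mathcal V=\operatorname{diag}(\sigma_e^2I,\sigma_\epsilon^2I)$, all of $L_2^+$ is orthogonal to $L_1$, and Step 1 gives the bound 1.

*Step 4: the case $\bar\theta\in\mathcal T$.* Changing $m$ keeps the pair in $\mathcal T$. Hence $\langle\delta,(\Delta,\dot m)\rangle=\operatorname{tr}(Q'\Delta)$ for some matrix $Q\ne0$. Left and right rotations also preserve $\mathcal T$, so $MQ'$ and $Q'M$ are symmetric.

It follows that $MM'Q=QM'M$. Thus $Q$ is block diagonal with respect to the singular subspaces of $M$, and it is symmetric on each block with a positive singular value. Diagonalize those blocks and take a singular value decomposition of the remaining one. This gives common orthonormal systems with
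$$M=\sum_{k\le\min(N,T)}s_ku_kv_k',\qquad Q=\sum_{k\le\min(N,T)}d_ku_kv_k'.$$

If moving each $s_k$ to $s_k+th_k$ stays in $\mathcal T$ for small $t\ge0$, then $\sum_kd_kh_k\le0$, because $\bar\theta$ is nearest. Let $\mathcal I=\{k:s_k=s\}$. The conditions on $j$ ensure $|\mathcal I|\ge2$. Coordinates outside $\mathcal I$ can move freely, so $d_k=0$ there. We now determine the rest.

- If $s=0$, every sign vector on $\mathcal I$ is admissible. This forces $Q=0$, so in fact $s>0$.
- A common shift on $\mathcal I$ of either sign is admissible, so $\sum_kd_k=0$.
- Suppose $|\mathcal I|\ge3$. If $j$ is not the first index of $\mathcal I$, raising any single coordinate is admissible. If it is the first, lowering any single coordinate is admissible. In either case the $d_k$ have a common sign, which again forces $Q=0$.

So $s>0$, $|\mathcal I|=2$, and the two nonzero $d_k$ are opposite. Rotating both singular pairs through $\pi/4$ gives singular pairs $(u,v)$ and $(\bar u,\bar v)$ with $Q=d(u\bar v'+\bar uv')$. Use this $(u,v)$ in Step 2. Then $Q$ is odd, so $\delta$ is orthogonal to every pair with an even matrix part.

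Let $L_1=\{(\Delta,\dot m):\Delta\text{ even},\ u'\Delta v=\bar u'\Delta\bar v\}$, which has codimension $N+T-1$. The matrix $P_u^\perp(M+t\Delta)P_v^\perp$ has a simple, smooth singular value $s(t)=s+t\bar u'\Delta\bar v+O(t^2)$. The curve
$$\big(s(t)uv'+P_u^\perp(M+t\Delta)P_v^\perp,\ \ m+t\dot m\big)$$
lies in $\mathcal T$, has an even matrix part, and has velocity $(\Delta,\dot m)$. So $L_1$ is flat.

The curves $(M_{x,z}(t),m)$ also lie in $\mathcal T$ and have even accelerations. Their velocities form a flat subspace $L_2$ that is orthogonal to $L_1$ for $\mathcal V_0^{-1}$. The velocity vanishes only when $(x,z)$ is a multiple of $(\bar u,\bar v)$, so $\dim L_2=N+T-3$.

This proves the bound for $D$. Step 4 uses only curves in $\mathcal T$, so it also proves the bound for $G$. ∎

**Lemma A.2 (Bessel comparison).** *Let $D$ be the squared distance to a nonempty closed set, with $\frac12\operatorname{tr}\nabla^2D\le\nu$ almost everywhere on an open set $\mathcal U$. Let $\theta_t$ be a standard Brownian motion with any starting point, and let $\tau$ be its exit time from $\mathcal U$. For $t_0>0$,*
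$$\mathbb P\{\tau\ge t_0,\ D(\theta_{t_0})>c^2\}+\mathbb E\big[1_{\tau<t_0}\,\pi_{\nu,c}(t_0-\tau,D(\theta_\tau))\big]\le\pi_{\nu,c}(t_0,D(\theta_0)).$$

**Proof.** The claim is trivial if $\theta_0\notin\mathcal U$. The function $\pi=\pi_{\nu,c}$ is smooth on $(0,\infty)\times[0,\infty)$ and nondecreasing in $x$. It is the tail probability of a squared Bessel process of dimension $\nu$, so $\pi_t=2x\pi_{xx}+\nu\pi_x$ (Revuz and Yor, 1999, Chapter XI).

Let $\mathcal U'\ni\theta_0$ be open with compact closure in $\mathcal U$, and let $\tau'$ be its exit time. Let $D_\varepsilon$ be a mollification of $D$. The singular part of the Hessian is nonpositive, so $\frac12\operatorname{tr}\nabla^2D_\varepsilon\le\nu$ on $\mathcal U'$ for small $\varepsilon$.

By Itô's formula, the drift of $\pi(t_0-t,D_\varepsilon(\theta_t))$ before $\tau'$ is at most
$$\tfrac12\pi_{xx}\,(\|\nabla D_\varepsilon\|^2-4D_\varepsilon).$$
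For $t\le t_1<t_0$, this is uniformly bounded on $\mathcal U'$ and tends to zero almost everywhere as $\varepsilon\to0$. Since $\theta_t$ has a density, dominated convergence gives
$$\mathbb E\,\pi\big(t_0-t_1\wedge\tau',\ D(\theta_{t_1\wedge\tau'})\big)\le\pi(t_0,D(\theta_0)).$$
Let $\mathcal U'\uparrow\mathcal U$ and then $t_1\uparrow t_0$. We have $\pi(t,x)\to1$ as $t\to0$ and $x\to x_0>c^2$, so Fatou's lemma completes the proof. ∎

**Lemma A.3 (Closed-form bound).** *Let $j,N,T$ be as in Theorem 1, and suppose $\underline g>2c>0$. Then no $(M,m)\in\mathcal T$ has $\|X-M\|_F\le c\sigma_e$. If some $(M,m)\in\Theta_b$ satisfies*
$$\sigma_e^{-2}\|X-M\|_F^2+\sigma_\epsilon^{-2}\|y-m\|^2\le c^2, \tag{A.2}$$
*then*
$$|t_j|\le c\{1+\mathrm{RU}_j^2(c)\}^{1/2}+\frac b{\sigma_\epsilon}\Big\{1+\frac{c^2}{\min_{k\ne j}\tilde g_k^2(c)}\Big\}^{1/2}.$$

**Proof.** Rescale so that $\sigma_e=\sigma_\epsilon=1$, and put $\hat s_k=(T\hat\lambda_k)^{1/2}$. Define $\varrho(x,z)=|x-z|/(x+z)^{1/2}$, with $\varrho(0,0)=0$. This is a metric on $[0,\infty)$, because
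$$\varrho^2(x,z)=2\int_0^\infty(xe^{-xt}-ze^{-zt})^2\,dt.$$
We have $g_k=\varrho(\hat s_j^2,\hat s_k^2)\le\sqrt2\,|\hat s_j-\hat s_k|$.

Mirsky's inequality states that $\sum_k\{\hat s_k-s_k(M)\}^2\le\|X-M\|_F^2$, where $s_k(M)$ are the ordered singular values. A tie $s_j(M)=s_k(M)$ therefore requires $\|X-M\|_F^2\ge g_k^2/4>c^2$. This proves the first claim.

Now let $\|X-M\|_F\le c$, and let $(u,v)$ be the $j$-th singular pair of $M$. Put $\mu=u'Xv$, $x_k=\hat u_k'u$ and $\psi_k=\varrho(\hat s_k^2,\mu^2)$. Since $Xv-\mu u=P_u^\perp(X-M)v$ and $X'u-\mu v=P_v^\perp(X-M)'u$,
$$\|Xv-\mu u\|^2+\|X'u-\mu v\|^2\le\|X-M\|_F^2.$$
In the singular bases of $X$, these two vectors have $k$-th coordinates $\hat s_kz_k-\mu x_k$ and $\hat s_kx_k-\mu z_k$. Here $z_k$ is the coordinate of $v$, taken as zero for $k>N$. Adding $\mu$ times the first coordinate to $\hat s_k$ times the second gives $(\hat s_k^2-\mu^2)x_k$. By the Cauchy–Schwarz inequality,
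$$\sum_k\psi_k^2x_k^2\le\|X-M\|_F^2. \tag{A.3}$$

Since $\sum_kx_k^2=1$, some $\psi_k$ is at most $c$. Since $\psi_j+\psi_k\ge g_k>2c$ for $k\ne j$, the conditions $\psi_j\le c$ and $\min_{k\ne j}\psi_k\le c$ are mutually exclusive. By the first claim, $\mu^2$ is continuous in $M$ on the connected ball $\|X-M\|_F\le c$, so both conditions define closed subsets of it. At $M=X$ we have $\psi_j=0$. Hence $\psi_j\le c$ throughout the ball, and $\psi_k\ge g_k-\psi_j>c$ for $k\ne j$.

Take $(M,m)$ as in (A.2), and put $\zeta=u'(y-m)$. By (A.3),
$$\zeta^2+\sum_{k\ne j}(\psi_k^2-c^2)x_k^2\le(c^2-\psi_j^2)x_j^2. \tag{A.4}$$
Write $\tilde g_k=\tilde g_k(c)$. The relation $g_k=\tilde g_k+c^2/\tilde g_k$ gives the identity
$$(g_k-\psi_j)^2-c^2-(c^2-\psi_j^2)\frac{\tilde g_k^2}{c^2}=\Big(1+\frac{\tilde g_k^2}{c^2}\Big)\Big(\psi_j-\frac{c^2}{\tilde g_k}\Big)^2\ge0.$$
If $\psi_j<c$, multiply (A.4) by $c^2/(c^2-\psi_j^2)\ge1$ and use this identity. If $\psi_j=c$, then (A.4) forces $\zeta=0$ and $x_k=0$ for $k\ne j$. In both cases,
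$$\zeta^2+\sum_{k\ne j}\tilde g_k^2x_k^2\le c^2x_j^2.$$
In particular, $x_j^{-2}\le1+c^2/\min_{k\ne j}\tilde g_k^2$.

Finally, $t_jx_j=u'm+\zeta-\sum_{k\ne j}t_kx_k$. The Cauchy–Schwarz inequality gives
$$|t_jx_j|\le b+c\,|x_j|\,\{1+\mathrm{RU}_j^2(c)\}^{1/2}.$$
Dividing by $|x_j|$ completes the proof. ∎
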